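\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\mathfrak{P}_{\Theta}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Semimartingale Optimal Transport with Jumps]{Semimartingale Optimal Transport with Jumps: A Short Proof of Existence and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hamiltonian; Kantorovich duality; lower semicontinuity; semimartingale optimal transport.}
\subjclass[2020]{49Q22, 60G44, 93E20.}

\begin{abstract}
We give a short proof of the existence and duality theorem of Hou and Liu for semimartingale optimal transport with jumps, in which the cost is only measurable in time. The proof rests on one formula, which writes the cost of a law on the Skorokhod space as a supremum of expectations of explicit path functionals. Convexity, lower semicontinuity and the admissibility of limit laws all follow from it, without an enlarged space. We also show by an example that the theorem as originally stated needs a correction: the dependence of the cost on the characteristics has to be assumed non-anticipative.
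\end{abstract}

\maketitle

\section{Introduction}
The Monge--Kantorovich problem asks for the cheapest coupling of two distributions $\mu_0$ and $\mu_1$ on $\R^d$. Its cost is linear in the coupling, so existence and duality follow from compactness and convex analysis. Semimartingale optimal transport replaces the coupling by the law $\PP$ of a semimartingale $X$ with $X_0\sim\mu_0$ and $X_1\sim\mu_1$, and the cost by
\[
J(\PP)=\E^{\PP}\Bigl[\int_0^1L(t,X,\theta^{\PP}_t)\,\dd t\Bigr].
\]
Here $\theta^{\PP}$ denotes the differential characteristics of $X$, which must stay in a given convex set $\Theta$. Since $\theta^\PP$ changes with $\PP$, neither the convexity nor the lower semicontinuity of $J$ is apparent.

Duality was obtained by Mikami and Thieullen~\cite{MT} for Brownian motion with drift, by Tan and Touzi~\cite{TT} for continuous semimartingales (see also~\cite[Section~8]{BP}), and by Liu and Neufeld~\cite{LN} in the presence of jumps. Hou and Liu~\cite[Theorems~2.5 and~2.6]{HL} removed the time regularity of $L$ required in~\cite{LN}. Their proof lifts the problem to a countable product of path spaces, where it uses the compactness theorem of~\cite{LN}, the Skorokhod representation, the Dunford--Pettis theorem and Balder's lower semicontinuity theorem. It then projects back, and identifies the dual value through a measurable selection lemma of~\cite{LN}.

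Our first contribution is a proof that uses none of these steps. With $Y_t$ the function $u\mapsto e^{iu\cdot X_t}$ and $H$ the Hamiltonian of $L$, we show that
\begin{equation}\label{intro}
J(\PP)=\sup_p\,\E^{\PP}\Bigl[\int_0^1H(t,X,p_t)\,\dd t-\int_0^1\langle p_t,\dd Y_t\rangle\Bigr],
\end{equation}
where $p$ runs over adapted step processes. The last integral is a finite sum, so the right-hand side makes sense for every law on path space, and it equals $+\infty$ when the law is not admissible. Convexity is then immediate, and lower semicontinuity follows from Fatou's lemma. No limit of characteristics has to be identified. For the duality we conjugate in both marginals at once, which makes measurable selection unnecessary.

The ideas behind \eqref{intro} have a long history. Conjugation under the integral sign goes back to Rockafellar~\cite{Roc}, and writing an action as a supremum of linear functionals is the device of Benamou and Brenier~\cite{BB}. L\'eonard~\cite{Leo} obtains the characteristics of a law of finite entropy from a variational formula and the Riesz theorem, and we borrow this use of the Riesz theorem. The closest works we know concern continuous paths. Guo and Loeper~\cite{GL} encode the semimartingale constraint by path-dependent test functions, and they too avoid measurable selection. Bai, Chaintron, Ren and Wang~\cite[Section~3]{BCRW} represent a convex drift cost on Wiener space as a supremum of linear functionals and deduce its lower semicontinuity in the density. What we add is a formula with jumps that holds for all laws, has no reference measure, and is compatible with weak convergence on the Skorokhod space.

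Our second contribution is a correction. The statements in~\cite{HL} allow $L(t,\omega,\theta)$ to depend on the future of $\omega$ in any way, and in that generality they are false: convexity, lower semicontinuity, attainment and duality can each fail. We therefore prove them under the hypotheses of~\cite{HL} together with Assumption~\ref{N} below, which admits every non-anticipative cost and, in addition, anticipative terms that do not involve $\theta$. The further reformulations of the problem in~\cite[Sections~4 and~5]{HL} are not revisited here.

Section~\ref{S2} states the results and derives the duality from convexity and lower semicontinuity. Section~\ref{S3} proves \eqref{intro} and these two properties. Section~\ref{S4}, on which the proofs do not depend, contains the counterexample.

\section{The semimartingale transport problem}\label{S2}
Let $\Omega=\mathbb{D}([0,1],\R^d)$ carry the $J_1$-topology, the canonical process $X$ and its raw filtration $(\mathcal F_t)$. Spaces $\mathcal P(\cdot)$ of probability measures carry the weak topology. Recall that $\omega^n\to\omega$ in $\Omega$ implies $\omega^n_t\to\omega_t$ if $t\in\{0,1\}$ or if $\omega$ is continuous at $t$. In particular, the initial and terminal laws depend continuously on $\PP\in\mathcal P(\Omega)$.

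Let $\mathcal L$ be the set of L\'evy measures on $\R^d$, with the metrisable topology induced by the bounded continuous functions that vanish near $0$. Fix a continuous truncation function $h$ and a non-empty set $\Theta\subseteq\R^d\times\mathbb S^d_+\times\mathcal L$ of triplets $\theta=(b,c,F)$. The next two assumptions are those of~\cite{HL}.

\begin{ass}\label{T}
The set $\Theta$ is closed and convex, and
\[
\sup_{\Theta}\Bigl\{|b|+|c|+\int(|z|^2\wedge|z|)\,F(\dd z)\Bigr\}<\infty,\qquad
\lim_{\delta\downarrow0}\sup_{\Theta}\int_{|z|\le\delta}|z|^2\,F(\dd z)=0.
\]
\end{ass}

\begin{ass}\label{L}
The function $L:[0,1]\times\Omega\times\Theta\to[0,\infty)$ is Borel, lower semicontinuous in $(\omega,\theta)$ for each $t$, and convex in $\theta$.
\end{ass}

The third is the correction announced above.

\begin{ass}\label{N}
The difference $L(t,\omega,\theta)-L(t,\omega_{\cdot\wedge t},\theta)$ does not depend on $\theta$.
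\end{ass}

It holds, in particular, for the costs $\ell(t,\omega_t,\theta)$ of~\cite[Sections~4 and~5]{HL} and for the path payoffs $G(\omega)$ of~\cite[Section~6.3]{HL}. All three assumptions are in force in Sections~\ref{S2} and~\ref{S3}.

Let $\PT$ be the set of $\PP\in\mathcal P(\Omega)$ under which $X$ is a semimartingale with characteristics $(b_t\,\dd t,c_t\,\dd t,F_t\,\dd t)$ for a predictable $\Theta$-valued process $\theta^\PP=(b,c,F)$. This set is the same for the raw filtration and for its usual augmentation~\cite[Proposition~2.2]{NN}. We write $\PT(\mu_0)$ and $\PT(\mu_0,\mu_1)$ when the law of $X_0$, or the laws of $X_0$ and $X_1$, are prescribed. Set
\[
J(\PP):=\E^{\PP}\Bigl[\int_0^1L(t,X,\theta_t^\PP)\,\dd t\Bigr]\ \text{ for }\PP\in\PT,\qquad J(\PP):=+\infty\ \text{ otherwise},
\]
and, with $\inf\emptyset=+\infty$,
\begin{equation}\label{SOT}
V(\mu_0,\mu_1):=\inf_{\PP\in\PT(\mu_0,\mu_1)}J(\PP).
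\end{equation}

We describe $\PT$ through the L\'evy exponents
\[
\psi_\theta(u):=iu\cdot b-\tfrac12u\cdot cu+\int\bigl(e^{iu\cdot z}-1-iu\cdot h(z)\bigr)F(\dd z),\qquad u\in\R^d.
\]
The function $\psi_\theta$ is continuous and determines $\theta$, by uniqueness in the L\'evy--Khintchine formula. Assumption~\ref{T} gives
\begin{equation}\label{growth}
\sup_{\theta\in\Theta}|\psi_\theta(u)|\le C(1+|u|^2).
\end{equation}
The classical martingale description of characteristics reads as follows.

\begin{lem}[{\cite[Theorem~II.2.42]{JS}}]\label{MP}
Let $\PP\in\mathcal P(\Omega)$ and let $\theta$ be a predictable $\Theta$-valued process. Then $\PP\in\PT$ with $\theta^\PP=\theta$ if and only if, for every $u\in\R^d$, the process
\[
M_t(u):=e^{iu\cdot X_t}-\int_0^te^{iu\cdot X_s}\psi_{\theta_s}(u)\,\dd s
\]
is a $\PP$-martingale.
\end{lem}

The statement in~\cite{JS} has local martingales and the right-continuous filtration. This makes no difference, because $M(u)$ is bounded and right-continuous.

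The following theorem is proved in Section~\ref{S3}.

\begin{thm}\label{main}
Under Assumptions~\ref{T}--\ref{N}:
\begin{enumerate}
\item $J$ is convex and lower semicontinuous on $\mathcal P(\Omega)$;
\item every sequence in $\PT$ whose initial laws converge has a convergent subsequence;
\item $V$ is convex and lower semicontinuous on $\mathcal P(\R^d)\times\mathcal P(\R^d)$, and \eqref{SOT} has a minimiser whenever its value is finite.
\end{enumerate}
\end{thm}

Write $\mu(f)=\int f\,\dd\mu$. For $\lambda_1\in C_b(\R^d)$ put
\[
\lambda_0^{\lambda_1}(x):=\inf_{\PP\in\PT(\delta_x)}\bigl\{J(\PP)+\E^\PP[\lambda_1(X_1)]\bigr\}.
\]
This function is bounded below. It is also lower semicontinuous, by parts (1) and (2) applied to almost optimal laws started at points $x_n\to x$. Hence the dual value
\[
\mathcal V(\mu_0,\mu_1):=\sup_{\lambda_1\in C_b(\R^d)}\bigl\{\mu_0(\lambda_0^{\lambda_1})-\mu_1(\lambda_1)\bigr\}
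\]
is well defined.

We shall use the Fenchel--Moreau theorem twice: a convex lower semicontinuous function from a locally convex space to $(-\infty,+\infty]$ is the supremum of its continuous affine minorants, that is, it equals its biconjugate~\cite[Chapter~I]{ET}.

\begin{thm}\label{dual}
Under Assumptions~\ref{T}--\ref{N}, $V(\mu_0,\mu_1)=\mathcal V(\mu_0,\mu_1)$ for all $\mu_0,\mu_1\in\mathcal P(\R^d)$.
\end{thm}

\begin{proof}
In the space of pairs of finite signed measures, with the weak topology given by $C_b(\R^d)^2$, the pairs of probability measures form a closed convex set. Extend $V$ by $+\infty$ outside this set. By Theorem~\ref{main}(3) and the Fenchel--Moreau theorem, $V(\mu_0,\mu_1)$ is the supremum of $\mu_0(\phi)-\mu_1(\lambda_1)$ over all $\phi,\lambda_1\in C_b(\R^d)$ such that
\[
\nu_0(\phi)-\nu_1(\lambda_1)\le V(\nu_0,\nu_1)\qquad\text{for all }\nu_0,\nu_1\in\mathcal P(\R^d);
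\]
additive constants have been absorbed into $\phi$. Given $\PP\in\PT(\delta_x)$, take $\nu_0=\delta_x$ and $\nu_1=\PP\circ X_1^{-1}$ to get $\phi(x)\le J(\PP)+\E^\PP[\lambda_1(X_1)]$. Thus $\phi\le\lambda_0^{\lambda_1}$, and $V\le\mathcal V$.

Conversely, let $\PP\in\PT(\mu_0,\mu_1)$, let $\theta=\theta^\PP$, and let $\PP_x$ be the conditional law of $X$ given $X_0=x$. By dominated convergence, the martingale condition of Lemma~\ref{MP} amounts to countably many identities $\E[\mathbf 1_A(M_t(u)-M_s(u))]=0$, with $u$ and $s<t$ rational and $A$ in a countable algebra generating $\mathcal F_s$. Each of them holds conditionally on $X_0$. So for $\mu_0$-almost every $x$ we have $\PP_x\in\PT(\delta_x)$ with the same process $\theta$, and
\[
\lambda_0^{\lambda_1}(x)\le\E^{\PP_x}\Bigl[\int_0^1L(t,X,\theta_t)\,\dd t+\lambda_1(X_1)\Bigr].
\]
Integration gives $\mu_0(\lambda_0^{\lambda_1})-\mu_1(\lambda_1)\le J(\PP)$. Hence $\mathcal V\le V$.
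\end{proof}

\section{Lower semicontinuity and convexity}\label{S3}
In Subsection~\ref{S31} we regard the three characteristics as a single drift in a Hilbert space and introduce the corresponding Hamiltonian. Subsection~\ref{S32} proves \eqref{intro}, and Subsection~\ref{S33} deduces Theorem~\ref{main}.

\subsection{The Hamiltonian}\label{S31}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. We view $\HH:=L^2(\gamma;\mathbb C)$ as a real separable Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,\dd\gamma$. Let $Y_t\in\HH$ be the function $u\mapsto e^{iu\cdot X_t}$. It depends continuously on $X_t$, and multiplication by $Y_t$ is an isometry of $\HH$. By \eqref{growth}, $\kappa:=\sup_\Theta\|\psi_\theta\|<\infty$.

Since $u\mapsto\E[\mathbf 1_A(M_t(u)-M_s(u))]$ is continuous, it vanishes in $\HH$ only if it vanishes everywhere. The condition in Lemma~\ref{MP} therefore says exactly that
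\begin{equation}\label{drift}
M_t=Y_t-\int_0^tY_s\psi_{\theta_s}\,\dd s\quad\text{is an $\HH$-valued $\PP$-martingale.}
\end{equation}

\begin{lem}\label{compact}
The set $\Theta$ is compact, and $\theta\mapsto\psi_\theta$ is an affine homeomorphism onto a compact convex subset of $\HH$.
\end{lem}

\begin{proof}
Let $\theta_n=(b_n,c_n,F_n)\in\Theta$. By Assumption~\ref{T}, the pairs $(b_n,c_n)$ are bounded, and the measures $(|z|^2\wedge1)F_n(\dd z)$ are bounded and tight on $\R^d\setminus\{0\}$. By Prokhorov's theorem there are a subsequence and a triplet $\theta=(b,c,F)$ such that $(b_n,c_n)\to(b,c)$ and $F_n(g)\to F(g)$ for every continuous $g$ bounded by a multiple of $|z|^2\wedge1$. Along it, $\theta_n\to\theta$, so $\theta\in\Theta$. Also $\psi_{\theta_n}\to\psi_\theta$ pointwise, and hence in $\HH$ by \eqref{growth}. This proves compactness and continuity. The map is affine and injective, and the lemma follows.
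\end{proof}

Compare \cite[Theorem~2.8]{LN} for the role of L\'evy exponents in compactness. For $q\in\HH$ define
\[
H(t,\omega,q):=\min_{\theta\in\Theta}\bigl\{L(t,\omega,\theta)+\langle q,Y_t(\omega)\psi_\theta\rangle\bigr\}.
\]

\begin{lem}\label{Ham}
\begin{enumerate}
\item $H$ is Borel and $\kappa$-Lipschitz in $q$, and $H(t,\omega,q)\ge-\kappa\|q\|$.
\item If $\omega^n\to\omega$, $\omega^n_t\to\omega_t$ and $q_n\to q$, then $H(t,\omega,q)\le\liminf_nH(t,\omega^n,q_n)$.
\item For $\beta\in\HH$,
\[
\sup_{q\in\HH}\bigl\{H(t,\omega,q)-\langle q,\beta\rangle\bigr\}=
\begin{cases}
L(t,\omega,\theta)&\text{if }\beta=Y_t(\omega)\psi_\theta\text{ with }\theta\in\Theta,\\
+\infty&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bounds in (1) are clear. The set $\{H\le a\}$ is the projection of a Borel set with compact $\theta$-sections, and such a projection is Borel~\cite[Theorem~18.18]{Kec}. For (2), pass to a subsequence that realises the lower limit and along which the minimisers converge, and use the lower semicontinuity of $L$. For (3), call the right-hand side $\Lambda(\beta)$. It is convex and lower semicontinuous by Lemma~\ref{compact}, and $H(t,\omega,q)=-\Lambda^*(-q)$. So (3) is the identity $\Lambda^{**}=\Lambda$.
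\end{proof}

\subsection{A variational formula for the cost}\label{S32}
Let $D\subseteq[0,1]$ be dense and contain $0$ and $1$. Let $\mathcal S_D$ be the vector space of processes
\[
p_t=\sum_{j=0}^{k-1}\xi_j\mathbf 1_{(t_j,t_{j+1}]}(t),\qquad 0=t_0<\dots<t_k=1,\quad t_j\in D,
\]
where $\xi_j$ is a bounded continuous $\HH$-valued function of $(X_{t_0},\dots,X_{t_j})$. For such $p$ define, path by path,
\[
I_p:=\sum_{j=0}^{k-1}\langle\xi_j,Y_{t_{j+1}}-Y_{t_j}\rangle,\qquad
G_p:=\int_0^1H(t,X,p_t)\,\dd t-I_p.
\]
Then $I_p$ is bounded, and $G_p:\Omega\to(-\infty,+\infty]$ is Borel and bounded below.

\begin{thm}\label{formula}
For every such $D$ and every $\PP\in\mathcal P(\Omega)$,
\[
J(\PP)=\sup_{p\in\mathcal S_D}\E^\PP[G_p].
\]
\end{thm}

\begin{proof}
Write $\E=\E^\PP$ and let $S$ be the supremum. If $\PP\in\PT$, then \eqref{drift} gives $\E[I_p]=\E\int_0^1\langle p_t,Y_t\psi_{\theta^\PP_t}\rangle\,\dd t$, so $\E[G_p]\le J(\PP)$ by the definition of $H$. Thus $S\le J(\PP)$ for all $\PP$. Now suppose that $S<\infty$. We show that $\PP\in\PT$ and $J(\PP)\le S$.

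\smallskip
\noindent\emph{Step 1: $Y$ has a drift.}
Let $\mathbb L$ be the Hilbert space of predictable $\HH$-valued processes that are square integrable for $\dd t\times\PP$. The subspace $\mathcal S_D$ is dense in $\mathbb L$. Indeed, the sets $(s,t]\times A$ with $s<t$ in $D$ and $A\in\mathcal F_s$ generate the predictable $\sigma$-field on $(0,1]\times\Omega$, and bounded continuous functions of finitely many $X_r$, $r\in D\cap[0,s]$, are dense in $L^2(\mathcal F_s,\PP;\HH)$.

From $\E[G_p]\le S$ and Lemma~\ref{Ham}(1) we get $-\E[I_p]\le S+\kappa\|p\|_{\mathbb L}$. Replace $p$ by $rp$ and let $r\to\pm\infty$ to obtain $|\E[I_p]|\le\kappa\|p\|_{\mathbb L}$. By the Riesz theorem there is $\beta\in\mathbb L$ such that
\begin{equation}\label{riesz}
\E[I_p]=\E\int_0^1\langle p_t,\beta_t\rangle\,\dd t,\qquad p\in\mathcal S_D.
\end{equation}
Taking $p=\xi\mathbf 1_{(s,t]}$ shows that $Y-\int_0^\cdot\beta_s\,\dd s$ is a martingale along $D$, and hence on $[0,1]$ by right-continuity.

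\smallskip
\noindent\emph{Step 2: the drift is admissible and costs at most $S$.}
By \eqref{riesz},
\begin{equation}\label{bound}
\E\int_0^1\bigl\{H(t,X,p_t)-\langle p_t,\beta_t\rangle\bigr\}\,\dd t\le S
\end{equation}
for $p\in\mathcal S_D$. The left-hand side is finite at $p=0$ and Lipschitz on $\mathbb L$, so \eqref{bound} holds for all $p\in\mathbb L$.

Let $q_1=0,q_2,q_3,\dots$ be dense in $\HH$. Let $X^{t-}$ be the path equal to $X$ on $[0,t)$ and to $X_{t-}$ on $[t,1]$; the $\Omega$-valued process $t\mapsto X^{t-}$ is predictable. Let $p^n_t$ be the first of $q_1,\dots,q_n$ that maximises $H(t,X^{t-},q)-\langle q,\beta_t\rangle$ among them. Then $p^n\in\mathbb L$. Outside the countably many jump times of a path we have $X^{t-}=X_{\cdot\wedge t}$, and then $H(t,X,q)-H(t,X^{t-},q)$ does not depend on $q$, by Assumption~\ref{N}. So \eqref{bound} for $p^n$ reads
\[
\E\int_0^1\max_{k\le n}\bigl\{H(t,X,q_k)-\langle q_k,\beta_t\rangle\bigr\}\,\dd t\le S.
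\]
The integrands are nonnegative and increase to the supremum in Lemma~\ref{Ham}(3). By monotone convergence, this supremum has integral at most $S$, and in particular it is finite almost everywhere. Hence $\beta_t=Y_t\psi_{\theta_t}$ almost everywhere, with $\theta_t\in\Theta$ and
\[
\E\int_0^1L(t,X,\theta_t)\,\dd t\le S.
\]
By Lemma~\ref{compact}, $\theta$ has a predictable version: take $\psi^{-1}(\beta_t/Y_{t-})$ where this is defined, and a fixed point of $\Theta$ elsewhere. Step~1 now gives \eqref{drift}. Therefore $\PP\in\PT$, $\theta^\PP=\theta$ and $J(\PP)\le S$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{S33}
(1) By Theorem~\ref{formula}, $J$ is a supremum of affine functions of $\PP$, so it is convex. Let $\PP_n\to\PP$. Let $D$ consist of $0$, $1$ and all $t$ with $\PP(\Delta X_t\ne0)=0$; its complement is countable. Fix $p\in\mathcal S_D$. For $\PP$-almost every $\omega$, each sequence $\omega^n\to\omega$ converges at all grid points of $p$ and at almost every $t$. Then $I_p(\omega^n)\to I_p(\omega)$ and $p_t(\omega^n)\to p_t(\omega)$. By Lemma~\ref{Ham}(2) and Fatou's lemma, $G_p$ is lower semicontinuous at $\omega$. The portmanteau theorem, applied to the lower semicontinuous envelope of $G_p$, gives
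\[
\E^\PP[G_p]\le\liminf_n\E^{\PP_n}[G_p]\le\liminf_nJ(\PP_n).
\]
Taking the supremum over $p$ yields $J(\PP)\le\liminf_nJ(\PP_n)$.

(2) Under $\PP\in\PT$ we have the canonical decomposition
\[
X_t=X_0+\int_0^tb_s\,\dd s+N_t+\sum_{s\le t}\bigl(\Delta X_s-h(\Delta X_s)\bigr),
\]
where $N$ is a local martingale with $\dd\operatorname{tr}\langle N\rangle_t=(\operatorname{tr}c_t+F_t(|h|^2))\,\dd t$. Both $|h(z)|^2$ and $|z-h(z)|$ are bounded by a multiple of $|z|^2\wedge|z|$. Apply Doob's inequality to $N$ and the compensation formula to the variation of the sum. By Assumption~\ref{T},
\[
\E^\PP\Bigl[\sup_{s\le\delta}|X_{(\tau+s)\wedge1}-X_\tau|\Bigr]\le C\sqrt\delta
\]
for all $\delta\le1$ and all stopping times $\tau\le1$, with $C$ depending only on $\Theta$ and $h$. So, along a sequence with tight initial laws, $\sup_t|X_t|$ is tight, and the increments over a time at most $\delta$ after a stopping time tend to $0$ in probability, uniformly, as $\delta\to0$. These are the hypotheses of Aldous' tightness criterion (\cite{Ald}, \cite[Theorem~VI.4.5]{JS}).

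(3) The marginals are affine in $\PP$, so $V$ inherits convexity from $J$. Let $(\mu_0^n,\mu_1^n)\to(\mu_0,\mu_1)$ with $V(\mu_0^n,\mu_1^n)\to v<\infty$, and choose $\PP_n\in\PT(\mu_0^n,\mu_1^n)$ with $J(\PP_n)\to v$. By (2), a subsequence converges to some $\PP$, whose marginals are $\mu_0$ and $\mu_1$. By (1), $J(\PP)\le v$. Hence $\PP\in\PT(\mu_0,\mu_1)$ and $V(\mu_0,\mu_1)\le v$, which proves lower semicontinuity. For a constant sequence of marginals, $\PP$ is a minimiser.\qed

\begin{rem}
For $L=0$, part (1) says that $\PT$ is closed and convex. The argument thus also reproves the sufficiency part of the compactness criterion \cite[Theorem~2.5]{LN}.
\end{rem}

\section{A counterexample with an anticipative cost}\label{S4}
We show that Assumption~\ref{N} cannot be dropped from any of the assertions about $V$. Let $d=2$, write $X=(Z,Z')$, and let $e_1,e_2$ be the standard basis. Let $U\subseteq[-1,1]\times[0,1]$ be closed and convex with $(0,0)\in U$. Put $F_a=a\delta_{e_1}+(1-a)\delta_{-e_1}$, and let $\Theta$ consist of the triplets
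\[
\theta=\bigl(F_a(h)+ve_2,\ \sigma e_2e_2^\top,\ F_a\bigr),\qquad a\in[0,1],\quad(v,\sigma)\in U.
\]
Thus $Z$ moves only by jumps $+1$ and $-1$, at rates $a$ and $1-a$, while $Z'$ is continuous, with drift $v$ and quadratic variation rate $\sigma$. Define
\[
L(t,\omega,\theta):=a\,\bigl(Z_1(\omega)^-\wedge1\bigr)+(1-a)\,\bigl(Z_1(\omega)^+\wedge1\bigr)+|v|+\sigma.
\]
This cost is bounded, continuous, independent of $t$ and convex in $\theta$, and Assumptions~\ref{T} and~\ref{L} hold. Let $N$ be a Poisson process of rate one, let $\pi_\pm$ be the law of $\pm N_1e_1$, and set $\pi=\frac12(\pi_++\pi_-)$.

\begin{prop}\label{counter}
\begin{enumerate}
\item If $U=\{(0,0)\}$, then $V$ is not convex, and $\mathcal V(\delta_0,\pi)<V(\delta_0,\pi)$.
\item If $U=\{0\}\times[0,1]$, then $V$ is not lower semicontinuous at $(\delta_0,\pi)$.
\item If $U=[-1,1]\times[0,1]$, then $V(\delta_0,\pi)=0$ and there is no minimiser.
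\end{enumerate}
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{gap}
\PP\in\PT(\delta_0,\pi)\text{ and }Z'\equiv0\ \PP\text{-a.s.}\quad\Longrightarrow\quad J(\PP)\ge\eta:=\frac{(1-e^{-1})^2}{4e}.
\end{equation}
The total jump rate is $1$, so the jump times form a Poisson process. The number of jumps is at least $|Z_1|$, and both have mean $1$. They are therefore equal, and almost surely all jumps of a path have the same sign. Before the first jump time $\tau$ the path is zero, so the predictable process $a_t$ equals a deterministic function $\alpha(t)$ there. By the compensation formula, the first jump occurs in $\dd s$ and is positive with probability $\alpha(s)e^{-s}\dd s$; for a negative jump, replace $\alpha$ by $1-\alpha$. Its sign is that of $Z_1$. Consequently
\[
\int_0^1\alpha(s)e^{-s}\,\dd s=\int_0^1(1-\alpha(s))e^{-s}\,\dd s=\tfrac12(1-e^{-1}).
\]
Counting only the cost paid before $\tau$, we obtain
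\begin{align*}
J(\PP)&\ge\iint_{0<t<s<1}\bigl[(1-\alpha(t))\alpha(s)+\alpha(t)(1-\alpha(s))\bigr]e^{-s}\,\dd t\,\dd s\\
&\ge e^{-1}\int_0^1\alpha(s)\,\dd s\int_0^1(1-\alpha(t))\,\dd t\ \ge\ \eta.
\end{align*}

(1) The laws of $\pm Ne_1$ have zero cost. Thus $V(\delta_0,\pi_\pm)=0$ and $\lambda_0^{\lambda_1}(0)\le\pi_\pm(\lambda_1)$, and averaging gives $\mathcal V(\delta_0,\pi)\le0$. But $V(\delta_0,\pi)\ge\eta$ by \eqref{gap}.

(2) Under any $\PP\in\PT(\delta_0,\pi)$, $Z'$ is a martingale with $Z'_1=0$, so again $V(\delta_0,\pi)\ge\eta$. Take a Brownian motion $W$ and a fair sign $\zeta$, with $N,W,\zeta$ independent. For $0<\varepsilon<1/2$ let $\rho=\varepsilon\wedge\inf\{t:|W_t|=\varepsilon\}$. Put $\chi=\zeta$ if $N_\varepsilon>0$, and $\chi=\operatorname{sgn}W_\rho$ otherwise. Then $\chi$ is a fair sign independent of $N$. The law of $(\chi N,W_{\cdot\wedge\rho})$ belongs to $\PT(\delta_0)$, with $\sigma_t=\mathbf 1_{\{t\le\rho\}}$, with $a_t=\frac12$ up to time $\tau\wedge\varepsilon$, and with $a_t=\mathbf 1_{\{\chi=1\}}$ afterwards. No cost is paid after time $\varepsilon$, so the total is at most $2\varepsilon$. The terminal law tends to $\pi$ as $\varepsilon\to0$.

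(3) Modify the last process by steering $Z'$ back to $0$ at unit speed after time $\varepsilon$. The terminal law is then $\pi$ and the cost is at most $3\varepsilon$, so $V(\delta_0,\pi)=0$. A plan of zero cost would have $v=\sigma=0$, hence $Z'\equiv0$, which contradicts \eqref{gap}.
\end{proof}

\begin{rem}
The step of~\cite{HL} that fails here is Lemma~3.1(3), which asserts that projection from the enlarged space does not increase the cost. The even mixture of the lifted laws of $\pm Ne_1$ has cost $0$, whereas its projection has cost at least $\eta$. The conditional Jensen inequality behind that lemma treats $L(t,X,\cdot)$ as known at time $t$, which is what Assumption~\ref{N} provides, up to a term free of $\theta$. The example also satisfies \cite[Assumption~2.14]{LN}, so the same correction applies to \cite[Theorem~2.16]{LN}.
\end{rem}

\end{document}
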